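\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\QC}{\mathfrak{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HJ}{\mathcal{O}}
\newcommand{\PO}{\mathcal{P}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\U}[1]{\mathbin{\mathrm{U}^{#1}}}
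\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\langle#2|}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\nd}[1]{\mathsf{#1}}

\title{The Degree of Unsolvability of Nested Continuous Stochastic Logic
over Quantum Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Continuous stochastic logic (CSL) is decidable over classical continuous-time Markov chains (CTMCs).
Xu, Mei, Guan, Deng and Yu extended this to quantum CTMCs for formulas whose probability operators are not nested.
We treat the nested logic, reading an inner probability as conditional on the classical history,
and first prove that this semantics is well defined.
For models with algebraic entries, we show that model-checking is many-one equivalent to the $\omega$th iterate of the hyperjump.
At nesting depth $k+2$ it is arithmetically equivalent to the $k$th iterate.
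The lower bounds hold for time-bounded formulas and one fixed chain with a single qubit:
depth two is undecidable and depth three is $\Pi^1_1$-hard.
In contrast, if the probability thresholds may be moved by a given tolerance, time-bounded formulas of every depth can be checked.
That problem is PSPACE-complete when the rates, the time bounds and the inverse tolerance are bounded in unary.
Without time bounds, and with the dimension part of the input, it is undecidable at depth two.

\medskip\noindent
\textit{Key words and phrases:} model checking, quantum Markov chains, branching-time logic, hyperjump.
\end{abstract}

\section{Introduction}\label{S1}
A quantum device is never isolated, and much of what we know about a running device
comes from classical events, such as detector clicks, that occur at random instants.
The quantum continuous-time Markov chain (quantum CTMC) describes this situation.
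It couples finitely many classical states to a finite-dimensional quantum register through a Lindblad equation.
Xu, Mei, Guan, Deng and Yu~\cite{XMG25} constructed a probability measure on its paths
and proved that continuous stochastic logic (CSL) is decidable over it.

Their formulas have a single probability operator, in outermost position.
The original CSL of Aziz \textit{et al.}~\cite{ASSB00} allows these operators to be nested,
which is how it speaks about the branching of the future at later times.
A typical nested requirement is the following.
\begin{quote}
\textit{With probability at least $0.99$, at every moment of the first minute,
the chance of a failure within the next second is below $0.01$.}
\end{quote}
Over a classical CTMC nesting is harmless, since an inner formula just selects some of the finitely many states.
Over a quantum CTMC the chance of failure depends on the register,
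whose state is determined by the classical history and keeps drifting between jumps.
An inner formula can therefore change its truth value during a sojourn.
It is then not even clear that the outer formula defines a measurable set of paths.

In this paper we determine how hard the nested logic is.
Three mechanisms account for the answer.
\textbf{Jumps} provide quantifiers over natural numbers,
because any finite computation fits into one unit of time with positive probability.
\textbf{Drift} provides quantifiers over real numbers,
because an until formula inspects every instant of a sojourn.
\textbf{Random jump times} prevent the chain from storing a real number that such a quantifier has selected.
The first two mechanisms take the problem beyond the arithmetical hierarchy, even for one qubit.
The third keeps it far below second-order arithmetic.
Together they make each level of nesting after the second cost exactly one hyperjump.

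The hardness for time-bounded formulas depends on exact thresholds.
We prove that truth is stable under small changes of the register state once the thresholds are relaxed,
with a bound independent of the dimension and of time.
This yields a model-checking algorithm with tolerance for time-bounded formulas of any depth.

\subsection{Related Work}
\paragraph{Checking on CTMC}
Decidability of CSL over classical CTMCs is due to Aziz \textit{et al.}~\cite{ASSB00},
and the standard numerical algorithms to Baier \textit{et al.}~\cite{BHHK03}.
Desharnais and Panangaden~\cite{DP03} interpreted CSL over jump processes with general state spaces,
whose paths are constant between jumps.
Younes and Simmons~\cite{YS06} checked nested time-bounded formulas statistically, using indifference regions around the thresholds.
Our notion of tolerance follows theirs and the $\delta$-decision problems of Gao, Avigad and Clarke~\cite{GAC12}.

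\paragraph{Checking on quantum models}
Besides~\cite{XMG25}, quantum CTMCs have been checked against a linear-time logic~\cite{XMG21}.
The discrete-time logic of Feng, Yu and Ying~\cite{FYY13} permits nesting,
but it evaluates formulas at classical states by comparing super-operators.
Its inner formulas thus do not depend on the state that the register has reached.
We use instead the conditional states of quantum trajectory theory~\cite{Pel14,Bar26}.
Undecidability is known for the occurrence of measurement outcomes~\cite{EMG12}
and for reachability in quantum automata~\cite{LY14}.
In view of these results, undecidability at depth two would be unsurprising in large dimension.
The new points here are that one qubit suffices, that the difficulty keeps growing with the depth,
and that a matching upper bound holds.

\paragraph{High undecidability}
Branching-time objectives are highly undecidable in stochastic games~\cite{BBFK06}, where one quantifies over strategies.
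Hybrid systems climb the arithmetical and hyperarithmetical hierarchies
by taking infinitely many steps in finite time, in growing dimension~\cite{AM98,Bou99}.
Our chain has no scheduler, has a fixed dimension, and makes finitely many jumps in every bounded interval.

\paragraph{Contribution}
Let $\HJ_k$ be the $k$th hyperjump of the empty set.
Under the conditional semantics, and with algebraic data in all algorithmic statements, we prove the following.
\begin{enumerate}
\item Every path formula defines an event of the completed path measure.
Model-checking at depth $k+2$ is arithmetical in $\HJ_k$ (Theorem~\ref{thm:upper}).
\item On one fixed single-qubit chain, a fixed time-bounded formula of depth $k+2$
is hard for all sets computably enumerable in $\HJ_k$, the only input being the initial state (Theorem~\ref{thm:lower}).
The whole problem is many-one equivalent to the join of the $\HJ_k$ (Theorem~\ref{thm:main}).
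\item With a tolerance, time-bounded formulas are decidable at every depth,
and the problem is PSPACE-complete for unary numerical parameters (Theorem~\ref{thm:tol}).
With unbounded intervals and unrestricted dimension it is undecidable (Theorem~\ref{thm:unb}).
\end{enumerate}

\paragraph{Organization}
Section~\ref{S2} collects the tools.
Section~\ref{S3} describes the model and its conditional states.
Section~\ref{S4} classifies exact model-checking, and Section~\ref{S5} treats checking with a tolerance.
Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}
\subsection{Quantum Computing}
The register has state space $\mathbb{C}^d$, and it is a \emph{qubit} if $d=2$.
A \emph{density operator} is a positive semi-definite operator of trace one.
We write $\id$ for the identity, $\imath$ for the imaginary unit and $\|\cdot\|_1$ for the trace norm.
Two elementary inequalities will be needed.
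If $\mathcal{E}$ is a positive linear map, $C$ is Hermitian, and $A,B$ are nonzero and positive semi-definite, then
\begin{equation}\label{eq:norm}
\|\mathcal{E}(C)\|_1\le\tr\mathcal{E}(|C|),\qquad
\Bigl\|\frac{A}{\tr A}-\frac{B}{\tr B}\Bigr\|_1\le\frac{2\|A-B\|_1}{\tr A}.
\end{equation}

\subsection{Computability Theory}
We refer to~\cite{Rog67} for background and abbreviate ``computably enumerable'' to c.e.
Let $Y\subseteq\N$.
A relation between natural numbers and finite sequences of reals is \emph{arithmetical in $Y$}
if it is defined by a formula of first-order arithmetic
that may also test membership in $Y$ and compare the real arguments with rationals.
A real-valued function $f$ is arithmetical in $Y$ if the relation $f>c$, with $c$ rational, is.
These relations are Borel, and they are closed under substitution of these functions.
Two sets are \emph{arithmetically equivalent} if each is arithmetical in the other.

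A relation is $\Pi^1_1(Y)$ if it arises from a relation arithmetical in $Y$
by one universal quantifier over the reals or, equivalently, over $\N^\N$.
This class is closed under $\wedge$, $\vee$ and number quantifiers.

\begin{defi}
A set of finite sequences of natural numbers is a \emph{bar} if it contains a prefix of every $f\in\N^\N$.
Let $W_i^Y$ be the $i$th set of finite sequences that is c.e.\ in $Y$.
The \emph{hyperjump} of $Y$ is $\HJ^Y=\{i: W_i^Y\text{ is a bar}\}$. Put
\[
\HJ_0=\emptyset,\qquad \HJ_{k+1}=\HJ^{\HJ_k},\qquad \HJ_\omega=\{\langle k,i\rangle: i\in\HJ_k\}.
\]
\end{defi}

By Kleene's normal form theorem, $\HJ^Y$ is many-one complete for the $\Pi^1_1(Y)$ subsets of $\N$.
In particular it is not arithmetical in $Y$.
This completeness and the next three statements are \emph{uniform}:
the resulting reduction or definition can be computed from the given definition.

\begin{lem}[see~\cite{Kec73}]\label{lem:int}
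If $f(u,v)\ge0$ is arithmetical in $Y$, then so is $u\mapsto\int f(u,v)\,dv$.
\end{lem}
\noindent
Indeed, the integral is the measure of a subgraph, and inside a bounded box each number quantifier turns into a monotone limit of measures.

\begin{thm}[Sacks~\cite{Sac69}, Tanaka~\cite{Tan68}; see~\cite{Kec73}]\label{thm:ST}
Let $P\subseteq\N\times\mathbb{R}^n$ be $\Pi^1_1(Y)$.
Its sections $P_i$ are Lebesgue measurable, and the relation
``$P_i\cap Q$ has measure greater than $c$'', for rational boxes $Q$ and rationals $c$, is $\Pi^1_1(Y)$.
\end{thm}

\begin{cor}\label{cor:ae}
For such $P$ there is a relation $P'$, arithmetical in $\HJ^Y$, such that $P_i$ and $P_i'$ differ by a null set for every $i$.
\end{cor}
\begin{proof}
Put $u$ into $P_i'$ if $P_i$ fills more than half of every sufficiently small dyadic cube containing $u$.
Apply Theorem~\ref{thm:ST} and Lebesgue's density theorem.
\end{proof}

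\section{Quantum Continuous-Time Markov Chain}\label{S3}
We use the model of~\cite{XMG25}, written one classical state at a time.

\begin{defi}
A \emph{quantum CTMC} $\QC$ over $\mathbb{C}^d$ consists of
\begin{itemize}
\item a finite set $S$ of classical states, each labelled with a set of atomic propositions;
\item a Hermitian operator $\HH_s$ for each $s\in S$;
\item finitely many \emph{jump operators} $\LL$, each leading from a state $s$ to a state $s'\ne s$.
\end{itemize}
A \emph{configuration} is a pair $\xi=(s,\rho)$ of a classical state and a density operator.
\end{defi}

The Lindblad equation splits into a sojourn part and a jump part:
\[
\GG_s=-\imath\HH_s-\tfrac12\sum_{\LL\text{ from }s}\LL^\dag\LL,\qquad
\F_s^t(\rho)=\e^{t\GG_s}\rho\,\e^{t\GG_s^\dag},\qquad
\J_{s,s'}(\rho)=\sum_{\LL\text{ from }s\text{ to }s'}\LL\rho\LL^\dag .
\]
A \emph{record} is a finite list $h=(s_1,t_1,\dots,s_n,t_n)$ of jumps with $0<t_1<\dots<t_n$.
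We write $t_h=t_n$, and $t_h=0$ for the empty record.
For $\xi=(s_0,\rho)$ and $t\ge t_h$ let
\[
W_\xi(h,t)=\F_{s_n}^{t-t_n}\J_{s_{n-1},s_n}\cdots\F_{s_1}^{t_2-t_1}\J_{s_0,s_1}\F_{s_0}^{t_1}(\rho),
\qquad w_\xi(h,t)=\tr W_\xi(h,t).
\]
Whether the \emph{weight} $w_\xi(h,t)$ is positive does not depend on $t$. If it is, the \emph{conditional configuration} is
\[
\xi(h,t)=\bigl(s_n,\;W_\xi(h,t)/w_\xi(h,t)\bigr).
\]

Let $\lambda$ be the measure on records given by counting measure on the states and Lebesgue measure on the times.
The empty record has mass one.
A \emph{path} $\omega$ is a finite or infinite list of jumps with finitely many in each bounded interval,
and $\omega|_t$ is the record of its jumps up to and including time $t$.
There is a unique probability measure $\Pr_\xi$ on paths under which, for every $t$,
the record $\omega|_t$ has density $w_\xi(\cdot,t)$ with respect to $\lambda$; see~\cite{Pel14,Bar26}.
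On cylinder sets it is the measure of~\cite{XMG25}.
It is linear in $\rho$, and we always take its completion.
The configuration at time $t$ is $\omega(t)=\xi(\omega|_t,t)$.
Paths having a prefix of weight zero form a null set and are discarded.

If $\xi'=\xi(h,t)$, and $h(g+t)$ denotes $h$ followed by the record $g$ delayed by $t$, then linearity gives
\begin{equation}\label{eq:markov}
w_{\xi'}(g,u)=\frac{w_\xi(h(g+t),t+u)}{w_\xi(h,t)},\qquad \xi'(g,u)=\xi(h(g+t),t+u).
\end{equation}
So $\Pr_{\omega(t)}$ is the conditional law of the future given the classical history up to time $t$.

In algorithmic questions all matrix entries are algebraic numbers, encoded as in~\cite{XMG25}.

\begin{exa}[A drifting qubit]\label{ex:drift}
For $z\in\mathbb{C}$ let $v_z=z\ket0+\ket1$ and $\rho_z=v_zv_z^\dag/(|z|^2+1)$. Put
\[
\NN=\op01,\qquad \RR=4\id-\imath\NN+\imath\NN^\dag\ \ge\ 3\id .
\]
Suppose that $\HH_s=-\frac12(\NN+\NN^\dag)$ and that the jump operators from $s$ satisfy $\sum\LL^\dag\LL=\RR$.
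Then $\GG_s=\imath\NN-2\id$. For $t\ge0$ and $\beta\in\mathbb{C}$ we have
\[
\e^{t\GG_s}v_z=\e^{-2t}v_{z+\imath t},\qquad (\id+\beta\NN)v_z=v_{z+\beta}.
\]
Thus the point $z$ moves upwards at unit speed during a sojourn in $s$,
and a jump operator proportional to $\id+\beta\NN$ translates it by $\beta$. \qed
\end{exa}

\section{Checking Nested Continuous Stochastic Logic}\label{S4}
\begin{defi}
State formulas $\Phi$ and path formulas $\phi$ are given by
\[
\Phi::=\mathrm{a}\mid\neg\Phi\mid\Phi\wedge\Phi\mid\PO_{\sim c}(\phi),\qquad
\phi::=\Phi_0\U{\I_1}\Phi_1\cdots\U{\I_K}\Phi_K\quad(K\ge1).
\]
Here $\mathrm a$ is an atomic proposition, ${\sim}\in\{>,\ge\}$, the threshold $c$ is a real number,
and $\I_i\subseteq[0,\infty)$ are intervals with rational or infinite endpoints.
The \emph{depth} of a formula is the nesting depth of $\PO$.
A formula is \emph{time-bounded} if all its intervals are bounded.
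\end{defi}

\begin{defi}\label{def:sem}
A configuration $(s,\rho)$ satisfies $\mathrm a$ if $\mathrm a$ labels $s$, and the Boolean connectives are read as usual.
A path $\omega$ satisfies $\phi$ if there are \emph{witnesses} $0=u_0\le u_1<\dots<u_K$ such that, for $1\le i\le K$,
\[
u_i\in\I_i\quad\text{and}\quad \omega(u)\models\Phi_{i-1}\text{ for all }u\in[u_{i-1},u_i),
\]
and moreover $\omega(u_K)\models\Phi_K$.
Finally, $\xi\models\PO_{\sim c}(\phi)$ if the probability $\Pr_\xi(\phi)$ of the satisfying paths is $\sim c$.
\end{defi}

The last clause presupposes measurability, which Theorem~\ref{thm:upper} provides.
The comparisons $<$ and $=$ are Boolean combinations of $>$ and $\ge$.
For $d=1$ the definition gives the logic of~\cite{ASSB00}, and at depth one it agrees with~\cite{XMG25}.
The latter work takes the intervals of a path formula to be disjoint, left-open and right-closed.
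All formulas in our lower bounds respect this convention.

Let $\MC$ be the set of triples $(\QC,\xi,\Phi)$ with algebraic entries and rational thresholds such that $\xi\models\Phi$.
Let $\MC_k$ be its restriction to depth at most $k$.

\subsection{Measurability and the Upper Bound}
An until formula alternates two quantifiers over the reals.
We first reduce it to countably many questions about rational intervals and about individual times.
Let $X_0,\dots,X_K\subseteq[0,\infty)$ be arbitrary sets.
Say that \emph{the until holds from $t$} if there are $t=u_0\le u_1<\dots<u_K$ with $u_K\in X_K$ and
\begin{equation}\label{eq:phase}
u_i\in t+\I_i,\qquad [u_{i-1},u_i)\subseteq X_{i-1}
\end{equation}
for $1\le i\le K$.
Let $\mathcal T$ be the countable set consisting of $\mathbb{Q}$, of $t+\mathbb{Q}$,
and of the finite \emph{exit times} $\sup\{q\ge p:(p,q)\subseteq X_i\}$ for $p\in\mathbb{Q}$ and $i<K$.

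\begin{lem}\label{lem:witness}
The until holds from $t$ if and only if one of the following is true.
\begin{enumerate}
\item It holds with all witnesses in $\mathcal T$.
\item There are $t=u_0\le u_1<\dots<u_{K-1}$ in $\mathcal T$ satisfying~\eqref{eq:phase} for $i<K$,
and rationals $p,q$ with $u_{K-1}<p<q$, such that
\[
(p,q)\subseteq t+\I_K,\qquad [u_{K-1},q)\subseteq X_{K-1},\qquad (p,q)\cap X_K\ne\emptyset .
\]
\end{enumerate}
\end{lem}
\begin{proof}
In the second case any point of $(p,q)\cap X_K$ serves as $u_K$, so both conditions are sufficient.

Conversely, take witnesses and treat $i=1,\dots,K$ in turn.
Suppose $u_i\notin\mathcal T$.
Then $u_i>u_{i-1}$, and $u_i$ is an interior point of $t+\I_i$.
For a rational $p\in(u_{i-1},u_i)$, the exit time from $X_{i-1}$ after $p$ is at least $u_i$ and is different from $u_i$.
Hence $X_{i-1}$ contains a neighbourhood of $u_i$.
If $i<K$, replace $u_i$ by a slightly larger rational, which preserves all the conditions.
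If $i=K$, rationals $p<u_K<q$ close to $u_K$ give the second case.
\end{proof}

Fix $\QC$ and an initial configuration $\xi$.
A relation $A(h,t)$ \emph{describes} a state formula $\Phi$ if, for $\lambda$-almost every record $h$ of positive weight,
\[
\xi(h,t)\models\Phi\iff A(h,t)\qquad\text{for \emph{every} }t\ge t_h .
\]
Errors are allowed on a null set of jump times, but at no value of the current time.
This is modelled on the nearly Borel sets of Markov process theory~\cite{BG68}.

\begin{lem}\label{lem:step}
Let $Y$ compute the entries of $\QC$ and $\xi$.
Suppose that the arguments $\Phi_0,\dots,\Phi_K$ of $\phi$ are described by relations arithmetical in $Y$.
Then there is a function $F$, arithmetical in $\HJ^Y$, with the following property.
For almost every $h$ of positive weight and every $t\ge t_h$,
the paths from $\xi(h,t)$ that satisfy $\phi$ form a measurable set of probability $F(h,t)$.
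\end{lem}
\begin{proof}
First let all intervals of $\phi$ lie in $[0,T]$, with $T\in\N$.
Let $A_i$ describe $\Phi_i$.
View a record $g$ as a path with no further jumps, and put $X_i(g)=\{u\ge0:A_i(g|_u,u)\}$.
The records having a prefix in a given null set form a null set.
So for almost every $g$ of positive weight, $X_i(g)$ is exactly the set of times at which $\Phi_i$ holds along $g$.

For rational $p,q$, the relations
\begin{equation}\label{eq:data}
(p,q)\subseteq X_i(g),\qquad (p,q)\cap X_K(g)=\emptyset
\end{equation}
are $\Pi^1_1(Y)$.
By Corollary~\ref{cor:ae}, outside one null set of records $g$ they all agree with relations arithmetical in $\HJ^Y$.

The exit times are arithmetical in the relations~\eqref{eq:data}.
For $u<v$, the inclusion $[u,v)\subseteq X_i(g)$ says that $A_i(g|_u,u)$ holds
and that $(p,q)\subseteq X_i(g)$ for all rationals $p,q$ with $u<p<q<v$.
Thus both conditions of Lemma~\ref{lem:witness} use only number quantifiers over~\eqref{eq:data} and the $A_i$.
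We obtain a relation $D(g,t)$, arithmetical in $\HJ^Y$, and a null set $\mathcal N$ of records such that,
for every $g\notin\mathcal N$ of positive weight and \emph{every} $t$,
\[
D(g,t)\iff \phi\text{ holds along }g\text{ from time }t .
\]
The set $\mathcal N$ is independent of $t$ because $t$ does not occur in~\eqref{eq:data}.

By Fubini's theorem, for almost every $h$ the continuations $h'$ with $hh'\in\mathcal N$ form a null set.
Fix such an $h$ of positive weight and any $t\ge t_h$.
The truth of $\phi$ from time $t$ depends only on the jumps up to $t+T$.
By~\eqref{eq:markov}, the satisfying paths from $\xi(h,t)$ therefore differ from a Borel set by a null set, and their probability is
\begin{equation}\label{eq:F}
F(h,t)=\frac1{w_\xi(h,t)}\int \mathbf 1[D(hh',t)]\;w_\xi(hh',t+T)\,d\lambda(h').
\end{equation}
The integral runs over all records $h'$, including the empty one, whose jumps lie in $(t,t+T]$.
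The weight is computable from $Y$, so $F$ is arithmetical in $\HJ^Y$ by Lemma~\ref{lem:int}.

For general intervals, intersect them with $[0,T]$.
The resulting events increase to the event $\phi$ as $T\to\infty$, so we take the supremum of~\eqref{eq:F} over $T$.
\end{proof}

\begin{thm}\label{thm:upper}
For every quantum CTMC, configuration $\xi$ and path formula $\phi$, the set of satisfying paths is $\Pr_\xi$-measurable.
For every $k\ge0$, the set $\MC_{k+2}$ is arithmetical in $\HJ_k$, by a definition computable from $k$.
\end{thm}
\begin{proof}
We argue by induction on depth, for all initial configurations at once.
Start from a set $Y$ that computes the entries and the thresholds.
Formulas of depth zero are trivially described, and descriptions are closed under Boolean operations.
Lemma~\ref{lem:step} handles one more level of $\PO$, at the price of one hyperjump.
The empty record has mass one and so is never exceptional.
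Taking it together with $t=0$ gives measurability from $\xi$, and the description decides whether $\xi\models\Phi$.

For the second claim start from $Y=\emptyset$.
We show that the first two levels need no hyperjump.
In Lemma~\ref{lem:step} the hyperjump was used only for~\eqref{eq:data}.
For arguments of depth zero these relations can be read off from $g$.
So at the first level the function $F$ is arithmetical.

Now let the arguments have depth at most one.
Their inner path formulas concern the classical path only, so their probabilities are linear in $\rho$.
Along $g$ these probabilities are therefore continuous on each sojourn interval $[t_j,t_{j+1})$.
The negation of a relation in~\eqref{eq:data} is a finite disjunction of statements of the form
``some $u\in[t_j,t_{j+1})\cap(p,q)$ satisfies a given finite system of strict and non-strict inequalities between continuous functions''.
By continuity and compactness, such a statement is equivalent to the following:
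\begin{quote}
there are a compact subinterval with endpoints in $\mathbb{Q}\cup\{t_j\}$ and an $n\ge1$ such that, for every $n'\ge1$,
some rational $u$ in the subinterval satisfies the strict inequalities with margin $1/n$ and the others up to $1/n'$.
\end{quote}
This is arithmetical, so $F$ is arithmetical at the second level too.
The remaining $k$ levels cost $k$ hyperjumps.

All these constructions are uniform.
The codes of $\QC$, $\xi$ and the subformula can be carried as number parameters,
and a tuple of witnesses from $\mathcal T$, or a truth assignment to subformulas, is coded by one number.
We thus get a single definition for each $k$, computable from $k$.
\end{proof}

\subsection{Computing with One Qubit}
A \emph{planar automaton} is a finite directed graph, without loops or parallel edges,
whose edges carry algebraic numbers $\beta\in\mathbb{C}$.
It comes with finitely many \emph{tests} $\ell(z)$, which are affine functions of $\re z$ and $\im z$ with rational coefficients.
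A \emph{run} follows the edges and spends a positive time at each node.
It moves a point $z$ by $\dot z=\imath$ at the nodes and by $z\mapsto z+\beta$ along the edges.

\begin{lem}\label{lem:qubit}
For every planar automaton there is a quantum CTMC over $\mathbb{C}^2$ with algebraic entries,
whose classical states include the nodes, such that the following hold from every $(s,\rho_z)$ with $s$ a node.
\begin{enumerate}
\item A record that stays among the nodes has positive weight if and only if it is a run.
In that case the conditional state is $\rho_{z'}$, where $z'$ is the current point of the run.
\item For each test $\ell$, a fixed time-bounded formula $[\ell>0]$ of depth one holds at $(s,\rho_z)$ if and only if $\ell(z)>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Identify a Hermitian $2\times2$ matrix $M$ with the function $M(z)=v_z^\dag Mv_z$.
These are exactly the functions $a|z|^2+(\text{real affine function})$ with $a$ real,
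and $M$ is positive definite if and only if $a>0$ and $M(z)>0$ for all $z$.
For a test $\ell$ and positive rationals $c,\varepsilon$ put
\begin{gather*}
E_\ell(z)=c\,\bigl(|z|^2+1+\varepsilon\ell(z)\bigr),\\
M_\ell(z)=4E_\ell(z)-\tfrac{d}{dt}E_\ell(z+\imath t)\big|_{t=0},\qquad
M'_\ell(z)=E_\ell(z+\tfrac\imath2)-\tfrac c{12}.
\end{gather*}
At $\varepsilon=0$ we would have $M_\ell=c\RR$ and $M'_\ell(z)=c(|z+\frac\imath2|^2+\frac{11}{12})$.
So both matrices are positive definite once $\varepsilon$ is small, whatever $c$ is.

Add an absorbing state $\bot$.
For each test add an absorbing state $g_\ell$, and a state $g'_\ell$ whose only jump operator is $2\id$, leading to $\bot$.
These states have Hamiltonian zero. Every state gets its own atomic proposition.
Each node $s$ has the Hamiltonian of Example~\ref{ex:drift} and the following jump operators:
\begin{itemize}
\item $\gamma(\id+\beta\NN)$ along each outgoing edge with number $\beta$, where $\gamma>0$ is rational;
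\item $\sqrt{M_\ell}$ to $g_\ell$ and $\sqrt{M'_\ell}$ to $g'_\ell$, for each test $\ell$;
\item $(\RR-\sum\LL^\dag\LL)^{1/2}$ to $\bot$, the sum being over the operators just listed.
\end{itemize}
The last operator exists when $c$ and $\gamma$ are small, and all entries are algebraic.
Scaling operators down and discarding the remainder is a familiar device for quantum automata~\cite{YS11}.
Example~\ref{ex:drift} now gives the first claim.

Let $\phi_{s,\ell}=s\U{(0,1]}(g_\ell\vee g'_\ell)\U{(1,2]}\mathrm{true}$.
It says that the first jump leads to $g_\ell$ or $g'_\ell$ by time $1$, and that the chain is still there at time $1$.
Since $g'_\ell$ is left at rate $4$,
\begin{align*}
(|z|^2+1)\Pr\nolimits_{(s,\rho_z)}(\phi_{s,\ell})
&=\int_0^1\e^{-4t}M_\ell(z+\imath t)\,dt+\int_0^1\e^{-4t}M'_\ell(z+\imath t)\,\e^{-4(1-t)}\,dt\\
&=\bigl(E_\ell(z)-\e^{-4}E_\ell(z+\imath)\bigr)+\e^{-4}E_\ell(z+\imath)\;=\;E_\ell(z).
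\end{align*}
The first integrand is the derivative of $-\e^{-4t}E_\ell(z+\imath t)$.
For the second integral we used that the mean of a quadratic with leading coefficient $c$ over a unit interval
exceeds its midpoint value by $c/12$.
The probability is thus $c+c\varepsilon\ell(z)/(|z|^2+1)$, and we take
$[\ell>0]=\bigvee_s\bigl(s\wedge\PO_{>c}(\phi_{s,\ell})\bigr)$.
\end{proof}

\paragraph{Programs}
We store two counters $m,n\in\N$ and a real \emph{clock} $x$ with $|x|<10$ in the point
\[
z=m+\imath(20n+x).
\]
The clock runs at unit speed.
Edges can increment or decrement a counter, or add $\pm1$ or $\pm\sqrt2$ to the clock.
The tests $\re z-\frac12$ and $\im z-10$ detect $m>0$ and $n>0$.
When $n=0$, the tests $-\im z$ and $1-\im z$ detect $x<0$ and $x<1$.

We give each node a \emph{guard}, a Boolean combination of these four conditions that is true by default.
A run is \emph{legal} if the guard of the current node holds at every moment.
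For a set $P$ of nodes, the depth-one formula
$\nd{ok}(P)=\bigvee_{s\in P}(s\wedge\text{guard of }s)$ expresses legality within $P$.
A zero test is a choice between two edges leading to nodes with opposite guards.
As long as $|x|<10$, legal runs therefore execute two-counter programs faithfully.

By Minsky's simulation~\cite{Min67}, we can then execute any nondeterministic program with registers $\mathtt R_1,\mathtt R_2,\dots$.
Between its instructions, $n=0$ and $m=2^{\mathtt R_1}3^{\mathtt R_2}\cdots$.
There we may insert two further instructions.
\begin{itemize}
\item $\mathtt{assert}$ is a single node whose guard is a condition on $x$.
\item $\mathtt{shift}(\theta)$ adds a previously computed number $\theta\in\mathbb{Z}[\sqrt2]$ to the clock, in steps $\pm1$ and $\pm\sqrt2$.
While steps of both signs remain, the program takes a negative step if the partial sum is positive, and a positive step otherwise.
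All partial sums then stay within $\sqrt2$ of the segment between $0$ and $\theta$.
\end{itemize}

\subsection{The Lower Bound}
We turn bars into coverings of the clock range $[0,1)$ by a standard scheme of half-open intervals.
Let $\alpha=\sqrt2-1$.
Assign the interval $[0,1)$ to the empty sequence.
If $\sigma$ has the interval $J_\sigma=[l_\sigma,r_\sigma)$, put
\[
J_{\sigma j}=\bigl[\,r_\sigma-\alpha^j(r_\sigma-l_\sigma),\ r_\sigma-\alpha^{j+1}(r_\sigma-l_\sigma)\,\bigr)\qquad(j\in\N).
\]
All endpoints lie in $\mathbb{Z}[\sqrt2]$ and are computable from $\sigma$.

\begin{lem}\label{lem:cover}
A set $B$ is a bar if and only if $\bigcup_{\sigma\in B}J_\sigma=[0,1)$.
\end{lem}
\begin{proof}
The intervals $J_{\sigma j}$ partition $J_\sigma$.
So each $x\in[0,1)$ has an address $f\in\N^\N$ such that $x\in J_\sigma$ exactly when $\sigma$ is a prefix of $f$.
The closure of $J_{\sigma j}$ lies in $J_\sigma$, so by compactness every $f$ is the address of a point.
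\end{proof}

Next we put oracle computations into a form with one positive and one negative query.
Let $C_e$ be the $e$th c.e.\ set of triples $(\sigma,a,b)$, where $\sigma$ is a finite sequence and $a,b\in\N$.
Define $B^0_e=\{\sigma:\exists a,b\ (\sigma,a,b)\in C_e\}$ and, for $k\ge1$,
\[
Z_k=\{e:B_e^{k-1}\text{ is a bar}\},\qquad
B_e^k=\{\sigma:\exists a\in Z_k\ \exists b\notin Z_k\ \ (\sigma,a,b)\in C_e\}.
\]

\begin{lem}\label{lem:index}
From $k$ and $i$ one can compute an $e$ with $W_i^{\HJ_k}=B_e^k$.
\end{lem}
\begin{proof}
For $k=0$ enumerate the triples $(\sigma,0,0)$ with $\sigma\in W_i^\emptyset$.
Let $k\ge1$.
The claim for $k-1$ reduces $\HJ_k$, and hence every $\Pi^1_1(\HJ_{k-1})$ set, to $Z_k$.
For finite sets $F$, the conditions $F\subseteq\HJ_k$ and $F\cap\HJ_k\ne\emptyset$ are $\Pi^1_1(\HJ_{k-1})$.
So they are equivalent to $a(F)\in Z_k$ and $b(F)\in Z_k$, respectively, for computable functions $a,b$ obtained uniformly in $k$.
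Now enumerate $(\sigma,a(F),b(F'))$ whenever machine $i$ outputs $\sigma$ in a computation
whose queries answered ``yes'' form $F$ and whose queries answered ``no'' form $F'$.
\end{proof}

\paragraph{The chain}
Consider the following program.
\begin{enumerate}
\item Let $e$ be the content of $\mathtt R_1$. Clear the other registers, guess $(\sigma,a,b)$, and enumerate $C_e$ until this triple appears.
\item $\mathtt{shift}(-r_\sigma)$;\ \ $\mathtt{assert}(x<0)$;\ \ $\mathtt{shift}(r_\sigma-l_\sigma-1)$.
\item Node $\nd{mid}$.
\item $\mathtt{assert}(x\ge0)$;\ \ $\mathtt{shift}(-1)$;\ \ $\mathtt R_1:=a$;\ \ $\mathtt{assert}(x<0)$.
\item Node $\nd{all}$.
\item $\mathtt{assert}(x\ge1)$;\ \ $\mathtt{shift}(-2)$;\ \ $\mathtt R_1:=b$.
\item Node $\nd{some}$.
\end{enumerate}
The three named nodes have guard true, and all edges at them carry $0$.
The assertions adjacent to $\nd{mid}$ and $\nd{all}$ are joined to them by single edges.
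Take two copies of this program, numbered $0$ and $1$.
From the nodes $\nd{all}$ and $\nd{some}$ of each copy add an edge carrying $0$ to the start of the other copy.
Let $\QC^*$ be the single-qubit chain that Lemma~\ref{lem:qubit} gives for this automaton.

\paragraph{The formulas}
In the formula $\Cov_k$, line numbers and unprimed nodes refer to copy $k\bmod2$, and primed nodes refer to the other copy.
Let $\nd{win}$ be the condition $0\le x<1$. Define
\begin{align*}
\Cov_k&=\PO_{>0}\bigl(\Phi_0\U{(0,1]}\Phi_1\U{(1,5]}\Phi_2\bigr),\\
\Phi_0&=\nd{all}'\vee\nd{some}'\vee\nd{ok}(\text{lines 1--3}),\\
\Phi_1&=\nd{ok}(\text{lines 3--7})\wedge(\nd{mid}\to x\ge0)\wedge\bigl((\nd{all}\wedge\nd{win})\to\Cov_{k-1}\bigr),\\
\Phi_2&=\nd{some}\wedge\nd{win}\wedge\neg\Cov_{k-1}.
\end{align*}
For $k=0$ the two conjuncts mentioning $\Cov_{k-1}$ are omitted.
The formula $\Cov_k$ is time-bounded and has depth $k+2$.

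\begin{lem}\label{lem:cov}
Consider a configuration at $\nd{all}'$ or $\nd{some}'$ with $n=0$, with $\mathtt R_1=e$, and with clock $x_0\in[0,1)$.
It satisfies $\Cov_k$ if and only if $x_0\in\bigcup_{\sigma\in B^k_e}J_\sigma$.
\end{lem}
\begin{proof}
We use induction on $k$.
For $k\ge1$, the induction hypothesis and Lemma~\ref{lem:cover} give, at each of the nodes $\nd{all}$ and $\nd{some}$,
\begin{equation}\label{eq:query}
\mathtt R_1\in Z_k\iff\Cov_{k-1}\text{ holds for every clock value in }[0,1).
\end{equation}
For $k=0$ the statements about $Z_k$ below are to be dropped.

Suppose that some path satisfies the until formula, with witnesses $u_1\le1<u_2\le5$.
The formulas $\Phi_0,\Phi_1,\Phi_2$ force it to enter line~1 and to run legally through the copy until it reaches $\nd{some}$.
While the program is executed correctly, the accumulated shift lies in $(-7,2)$, and $x_0+t\in[0,6)$.
Hence $|x|<10$, and by induction along the run the execution stays correct.
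In particular the guessed triple $(\sigma,a,b)$ belongs to $C_e$. We draw four conclusions.
\begin{itemize}
\item The assertion in line~2 gives $x_0+t-r_\sigma<0$ for some $t\ge0$. So $x_0<r_\sigma$.
\item At time $u_1$ the path is at $\nd{mid}$ or has just entered the first node of line~4.
In either case $\Phi_1$ requires the clock $x_0+u_1-l_\sigma-1$ to be nonnegative.
Since $u_1\le1$, we get $x_0\ge l_\sigma$.
\item The path enters $\nd{all}$ with $x\le0$ and leaves it with $x\ge1$, and this sojourn lies in $[u_1,u_2)$.
So the clock takes every value in $[0,1)$ there. By $\Phi_1$ and~\eqref{eq:query}, $a\in Z_k$.
\item At time $u_2$, the formula $\Phi_2$ and~\eqref{eq:query} give $b\notin Z_k$.
\end{itemize}
Thus $\sigma\in B^k_e$ and $x_0\in J_\sigma$.

Conversely, let $(\sigma,a,b)\in C_e$ with $a\in Z_k$, $b\notin Z_k$ and $x_0\in J_\sigma$.
Put $\Delta=x_0-l_\sigma\in[0,1)$.
Consider the runs that guess this triple, resolve all zero tests correctly, and have the following timing:
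\begin{itemize}
\item they reach $\nd{mid}$ before time $r_\sigma-x_0$;
\item they leave $\nd{mid}$ after time $1$ and reach $\nd{all}$ before time $2-\Delta$;
\item they leave $\nd{all}$ after time $3-\Delta$ and reach $\nd{some}$ before time $4-\Delta$;
\item they make no further jump up to time $5$.
\end{itemize}
The clock reads $\Delta+t-1$ at $\nd{mid}$, $\Delta+t-2$ at $\nd{all}$ and $\Delta+t-4$ at $\nd{some}$, and these runs pass all the assertions.
By~\eqref{eq:query}, $\Cov_{k-1}$ holds throughout the window at $\nd{all}$,
and it fails at $\nd{some}$ for some clock value $y\in[0,1)$. For $k=0$ take $y=0$.
Each of the runs therefore satisfies the until formula with $u_1=1$ and $u_2=4-\Delta+y$.
Their jump times form a nonempty open set, on which the weight is positive by Lemma~\ref{lem:qubit}.
So they have positive probability.
\end{proof}

\begin{thm}\label{thm:lower}
Let $s_k$ be the node $\nd{some}$ of copy $(k+1)\bmod2$ in the fixed single-qubit chain $\QC^*$.
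Every set that is c.e.\ in $\HJ_k$ is many-one reducible to
\[
\{e\in\N:(s_k,\rho_{2^e})\models\Cov_k\},
\]
uniformly in $k$ and in an index of the set.
\end{thm}
\begin{proof}
Let $X$ be c.e.\ in $\HJ_k$.
Given $i$, Lemma~\ref{lem:index} yields an $e$ such that $B^k_e$ consists of the empty sequence if $i\in X$, and has no elements otherwise.
The point $z=2^e$ encodes $\mathtt R_1=e$, $n=0$ and $x_0=0$.
By Lemma~\ref{lem:cov}, $\Cov_k$ holds there exactly when $i\in X$.
\end{proof}

\begin{thm}\label{thm:main}
The set $\MC$ is many-one equivalent to $\HJ_\omega$, and $\MC_{k+2}$ is arithmetically equivalent to $\HJ_k$ for every $k\ge0$.
Moreover, $\MC_2$ is undecidable and $\MC_3$ is $\Pi^1_1$-hard.
All of this remains true when the chain is fixed to be $\QC^*$ and the formulas are time-bounded.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:lower} to the halting set for $k=0$, and to $\HJ_k$ itself for every $k$.
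This gives all the lower bounds.
By Theorem~\ref{thm:upper}, $\MC_{k+2}$ is arithmetical in $\HJ_k$.
It is therefore $\Pi^1_1(\HJ_k)$ and many-one reducible to $\HJ_{k+1}$, uniformly in $k$.
This reduces $\MC$ to $\HJ_\omega$.
\end{proof}

Dimension one~\cite{ASSB00} and depth one~\cite{XMG25} are the cases known to be decidable,
so undecidability starts at the next value of both parameters.
The nesting hierarchy is also strict on $\QC^*$.
For $k\ge1$, no formula of smaller depth with rational thresholds is equivalent to $\Cov_k$,
since otherwise $\HJ_k$ would be arithmetical in $\HJ_{k-1}$.

\section{Checking with a Tolerance}\label{S5}
For real $\delta$ define the formula $\Phi^\delta$ by
\[
\mathrm a^\delta=\mathrm a,\quad(\Phi\wedge\Psi)^\delta=\Phi^\delta\wedge\Psi^\delta,\quad
(\neg\Phi)^\delta=\neg(\Phi^{-\delta}),\quad \PO_{\sim c}(\phi)^\delta=\PO_{\sim c-\delta}(\phi^\delta),
\]
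where $\phi^\delta$ has the arguments $\Phi_i^\delta$.
The formula becomes weaker as $\delta$ grows, and $(\Phi^\delta)^{\delta'}=\Phi^{\delta+\delta'}$.
The model and the time intervals are left unchanged.

\begin{defi}
\emph{Tolerant model-checking} takes $\QC$, $\xi$, $\Phi$ and a rational $\delta\in(0,1)$.
It must answer true or false.
It may answer true only if $\xi\models\Phi^\delta$, and false only if $\xi\not\models\Phi^{-\delta}$.
\end{defi}

A jump can pull two nearby register states far apart.
The next lemma shows that this is unlikely ever to happen.

\begin{lem}\label{lem:stable}
Let $\Phi$ have depth at most $k$, let $0<\varepsilon<1$, and let $\|\rho-\rho'\|_1\le(\varepsilon/4)^k$.
If $(s,\rho)\models\Phi$, then $(s,\rho')\models\Phi^\varepsilon$.
\end{lem}
\begin{proof}
We use induction on the size of $\Phi$, for all thresholds at once.
Atoms and conjunctions are immediate.
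For $\neg\Psi$, apply the hypothesis to $\Psi^{-\varepsilon}$ with $\rho$ and $\rho'$ exchanged.

Let $\Phi=\PO_{\sim c}(\phi)$, $\xi=(s,\rho)$ and $\xi'=(s,\rho')$.
Define the weight $\tilde w$ like $w_\xi$, with $|\rho-\rho'|$ in place of $\rho$.
It is the density of a measure on paths of total mass at most $(\varepsilon/4)^k$, which dominates $|\Pr_\xi-\Pr_{\xi'}|$.
The likelihood ratio $L_t=\tilde w(\omega|_t,t)/w_\xi(\omega|_t,t)$ is a nonnegative right-continuous supermartingale under $\Pr_\xi$,
with $L_0\le(\varepsilon/4)^k$.
By the maximal inequality, with probability at least $1-\varepsilon/2$ we have $L_t\le\frac12(\varepsilon/4)^{k-1}$ for all $t$.

On that event the weights from $\xi'$ are positive.
By~\eqref{eq:norm}, the conditional states from $\xi$ and $\xi'$ along the same path stay within $(\varepsilon/4)^{k-1}$ of each other forever.
If such a path satisfies $\phi$ from $\xi$, then by induction it satisfies $\phi^\varepsilon$ from $\xi'$, with the same witnesses.
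Hence $\Pr_{\xi'}(\phi^\varepsilon)\ge\Pr_\xi(\phi)-\varepsilon/2-\varepsilon/4$, which proves the claim.
\end{proof}

\begin{thm}\label{thm:tol}
Let $\Lambda,T\ge1$ be integers bounding all operator norms $\|\GG_s\|$ and all interval endpoints, respectively.
Tolerant model-checking of time-bounded formulas can be done in space polynomial in the input size, $\Lambda$, $T$ and $1/\delta$.
It is PSPACE-hard when these three parameters are written in unary.
\end{thm}
\begin{proof}
Let $\Phi$ have depth $k\ge1$, and put $\varepsilon=\delta/k$ and $\eta=(\varepsilon/4)^k$.
We check subformulas of depth $j$ with tolerance $j\varepsilon$, recursively.
Boolean connectives are evaluated directly.
It remains to treat $\PO_{\sim c}(\phi)$, of depth $j$, at a configuration $\xi$.

\emph{Boxes.} Set
\[
N=\lceil16\Lambda T/\varepsilon\rceil,\qquad V=3^{|S|T},\qquad \gamma=\frac{\varepsilon}{32V},\qquad \kappa=2(N+1)(2\Lambda)^{N+1}.
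\]
Divide $[0,T]$ into cells of a rational length $\mu$, such that all interval endpoints are grid points and
\[
N^2\mu V(2\Lambda)^N\le\varepsilon/8,\qquad 4\kappa\mu(2\Lambda)^N\le\gamma\eta .
\]
Such a $\mu$ needs only polynomially many bits.
A \emph{box} consists of the records with a given sequence of at most $N$ states whose jumps lie in given, distinct open cells.
Its \emph{centre} is the record with jumps at the midpoints of those cells.

In trace norm, $\F_s^t$ is a contraction and is $2\Lambda$-Lipschitz in $t$, and $\J_{s,s'}$ has norm at most $2\Lambda$.
So for records with at most $N$ jumps, changing each sojourn time by at most $2\mu$ changes $W_\xi$ by at most $\kappa\mu\le\gamma$.
Compute the weight of the centre at time $T$ to within $\gamma$, and \emph{keep} the box if the result is at least $2\gamma$.

The records on $[0,T]$ have total $\lambda$-measure at most $V$, and the expected number of jumps is at most $2\Lambda T$.
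Hence more than $N$ jumps occur with probability at most $\varepsilon/8$.
The remaining records with two jumps in one cell have probability at most $N^2\mu V(2\Lambda)^N\le\varepsilon/8$.
The boxes not kept have probability at most $4\gamma V=\varepsilon/8$.

\emph{Evaluating a kept box.}
At each multiple of $\mu/2$, approximate the configuration of the centre to within $\eta/2$
by one whose entries have rational real and imaginary parts of polynomial length.
Extend these values to a right-continuous step function $y(t)$.
For a path $\omega$ whose record lies in the box, choose an increasing homeomorphism $\theta$ of $[0,T]$
that fixes the grid points and sends the jump times of the centre to those of $\omega$.
The weight of the centre is at least $\gamma/(2\Lambda)^N$ at all times.
So by~\eqref{eq:norm} and the choice of $\mu$,
the configurations $\omega(\theta(t))$ and $y(t)$ have the same classical state and are within $\eta$, for every $t$.

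Label the steps of $y$ by checking the arguments of $\phi$ recursively, and evaluate the until formula on these labels.
By Lemma~\ref{lem:stable}, the label true for $\Phi_i$ at $t$ implies $\omega(\theta(t))\models\Phi_i^{j\varepsilon}$,
and the label false implies $\omega(\theta(t))\not\models\Phi_i^{-j\varepsilon}$.
Also $\theta$ preserves every $\I_i$.
So if the evaluation succeeds, all paths of the box satisfy $\phi^{j\varepsilon}$.
If it fails, none satisfies $\phi^{-j\varepsilon}$.

Let $p$ be the sum, over the successful boxes, of the volume times the computed weight.
It differs from their probability by at most $2\gamma V=\varepsilon/16$. Therefore
\[
\Pr\nolimits_\xi(\phi^{-j\varepsilon})-\varepsilon/2\ \le\ p\ \le\ \Pr\nolimits_\xi(\phi^{j\varepsilon})+\varepsilon/2,
\]
and we may answer true exactly when $p>c$.

\emph{Space.}
Boxes and steps have descriptions of polynomial length and are enumerated one at a time.
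Witnesses on the step function can be sought among the multiples of $\mu/(2K+2)$.
The matrix exponentials are computed to polynomially many bits by their Taylor series.
The recursion is no deeper than the formula, so polynomial space suffices.

\emph{Hardness.}
We adapt the hidden random clause of Papadimitriou and Tsitsiklis~\cite{PT87}.
Take a quantified Boolean formula in prenex conjunctive normal form, with $n$ variables and $m$ clauses.
The register is $\mathbb{C}^{m+1}$, initially in the state $\frac1m\sum_{j=1}^m\op jj$, and all Hamiltonians are zero.
The initial classical state has label $\mathrm a_0$.
For $1\le i\le n$ there are two states with label $\mathrm a_i$, one for each value $b$ of the $i$th variable.
Every $\mathrm a_{i-1}$-state leads to the state for $b$ by the operators $2\op{f(j)}{j}$, $0\le j\le m$,
where $f(j)=0$ if $j=0$ or the value $b$ satisfies clause $j$, and $f(j)=j$ otherwise.
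The $\mathrm a_n$-states lead to absorbing states $\nd{good}$ and $\nd{bad}$ by $2\op00$ and $2(\id-\op00)$. Put
\[
\Psi_n=\neg\PO_{>1/(2m)}(\mathrm a_n\U{(0,1]}\nd{bad}),\qquad
\Psi_{i-1}=\PO_{>c_i}\bigl(\mathrm a_{i-1}\U{(0,1]}(\mathrm a_i\wedge\Psi_i)\bigr),
\]
with $c_i=\frac14$ for an existential variable and $c_i=\frac34$ for a universal one.
The innermost probability is $0$ if all clauses are satisfied, and at least $(1-\e^{-4})/m$ otherwise.
Each other probability is $(1-\e^{-8})/2$ times the number of successors satisfying $\Psi_i$.
So for $\delta=1/(10m)$, both $\Psi_0^{\delta}$ and $\Psi_0^{-\delta}$ have the truth value of the quantified formula.
\end{proof}

\begin{cor}
There is a partial algorithm for exact model-checking of time-bounded formulas that never errs and has the following property.
If the input is fixed except for its $n$ thresholds, the algorithm halts on all rational threshold vectors
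outside a closed Lebesgue-null subset of $\mathbb{R}^n$.
\end{cor}
\begin{proof}
For $\delta=\frac12,\frac14,\dots$ check $\Phi^{-\delta}$ and $\Phi^{\delta}$ with tolerance $\delta$.
Accept if the first answer is true, and reject if the second is false.
This is correct, and it halts off the boundary of the set of real threshold vectors that make $\Phi$ true.
That set is monotone in each coordinate, in the direction $v\in\{\pm1\}^n$ in which $\Phi\mapsto\Phi^\delta$ moves the thresholds.
Every line parallel to $v$ therefore meets its boundary at most once, so the boundary is null.
\end{proof}

The time bounds cannot be removed from Theorem~\ref{thm:tol}.

\begin{thm}\label{thm:unb}
With unbounded intervals and the dimension part of the input,
no algorithm performs tolerant model-checking, even for $\delta=1/10$ and one fixed formula of depth two.
\end{thm}
\begin{proof}
For a rational probabilistic automaton with acceptance probabilities $p(w)$,
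no algorithm distinguishes the case that $p(w)>0.9$ for some word from the case that $p(w)\le0.1$ for all words~\cite{CL89,MHC03}.
Store the distribution of the automaton as a diagonal density operator, initially $\rho_0$,
and let $\mathbf P$ project onto its accepting states.
All Hamiltonians are zero.

For each letter, the state $\nd{idle}$ leads to a separate state by the channel of that letter's stochastic matrix,
divided by the size of the alphabet.
It also leads to $\nd{acc}$ by $\rho\mapsto\tr(\mathbf P\rho)\rho_0$, and to $\nd{rej}$ by $\rho\mapsto\tr((\id-\mathbf P)\rho)\rho_0$.
Every other state returns to $\nd{idle}$ by the operator $\id$. At $(\nd{idle},\rho_0)$ consider
\[
\PO_{>1/2}\Bigl(\mathrm{true}\U{(0,\infty)}\bigl(\nd{idle}\wedge\PO_{>1/4}(\nd{idle}\U{(0,\infty)}\nd{acc})\bigr)\Bigr).
\]
If $w$ has been read since the last reset, the inner probability is $p(w)/2$.
Almost surely every word is read after some reset.
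So the outer probability is $1$ in the first case and $0$ in the second, even after the thresholds are moved by $1/10$.
\end{proof}

\section{Concluding Remarks}\label{S6}
Nested CSL has a well-defined conditional semantics over quantum CTMCs,
and its model-checking problem has the many-one degree of $\HJ_\omega$.
A single qubit and bounded time already give the full difficulty.
For time-bounded formulas, any positive tolerance on the thresholds restores decidability.

Some questions remain.
At each fixed depth our classification is up to arithmetical equivalence, and we have not determined the many-one degree of $\MC_k$.
The tests of Lemma~\ref{lem:qubit} use a threshold strictly between $0$ and $1$,
so our lower bounds do not cover the fragment with only these two thresholds.
The hardness results of Section~\ref{S5} use registers of growing dimension.
Finally, we have not treated the steady-state operator of~\cite{BHHK03},
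whose nested form would require the long-run distribution of the conditional state.

\end{document}
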